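# Random Mixing without Composition: Differentially Private Datasets using Coupled Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—DPMix publishes T noisy averages, each of ℓ randomly chosen data points. Its known privacy guarantees come from composition and require noise that grows like √T. No analysis can avoid this growth while the noise vectors are independent. We show that it can be avoided by changing only their joint distribution. The mixed subsets stay independent, the noise stays independent of the data, and each published mixture keeps exactly its original distribution. In dimension d, noise of standard deviation √d/ℓ, times a polylogarithmic factor, then suffices. With somewhat more noise, all T mixtures together have asymptotically the privacy cost of one. A converse shows that, for large T, the level √d/ℓ is optimal up to a subpolynomial factor among all such couplings. We also show that the statistics needed for linear models can be recovered from the release as accurately, up to a constant, as from the Gaussian mechanism.**

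## I. Introduction

A data owner who cannot share sensitive records may publish a differentially private synthetic dataset in their place. Since learning algorithms benefit from many examples, it matters how the privacy cost grows with the size of that dataset.

Lee, Kim, Lee, Suh and Ramchandran [1] introduced DPMix for this task. Each of its $T$ outputs is the average of $\ell$ out of $n$ records, plus Gaussian noise. Their main theorem bounds the Rényi privacy loss of one mixture and multiplies it by $T$. The one-mixture bound has since been sharpened several times, but the factor $T$ has remained. It forces a noise level of order $\sqrt T/n$, however large $\ell$ is.

In this work, we remove this factor by coupling the noise vectors. They are drawn from a secret random distribution whose average is exactly Gaussian. Replacing a record changes the cumulants of a mixture slightly, and a small shift of the secret has almost the same effect. The whole release can therefore be analyzed as one Gaussian mechanism, and the required noise grows only polylogarithmically in $T$.

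### A. Related work

*1) Privacy of random mixing:* The guarantee in [1] combines Rényi composition [2] with the subsampling bound of [3]. Saha et al. [4] remove the dimension from the sensitivity, in a class-wise variant. Birrell et al. [5] improve the leading term of [3] by a factor of four. Bok [6] reduces the one-step Rényi bound to a one-parameter family of Gaussian mixtures. Numerical accounting is studied in [7], and a central limit analysis of mixing in [8]. All of these use independent noise, so they are subject to the $\sqrt T/n$ barrier (Section III-B).

*2) Correlated noise and repeated sampling:* Correlated Gaussian noise underlies the matrix mechanism [9], which has been combined with subsampling [10]. Our shared Gaussian vector is a simple instance of it. One can also sample without limit from a privately fitted model; see [11], [12] for related questions. Such samples follow the fitted model, whereas each of ours is a fresh mixture of real records plus data-independent noise.

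*3) Borrowed tools:* Hiding a function with a Gaussian process is due to Hall et al. [13]. Our noise density is a truncated Edgeworth series. We sample it by a two-candidate tournament, a device used in watermarking to keep marginals intact [14]. The converse uses the Gaussian-width bound for least-squares projection, as in [15].

### B. Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\gamma=N(0,I_d)$. The product $\xi\cdot\zeta=\sum_i\xi_i\zeta_i$ is bilinear, also on $\mathbb C^d$. For a power series $f$, $f_k$ is its homogeneous part of degree $k$, and $\Pi f=\sum_{k\le K}f_k$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. The total variation distance is $\frac12\|P-Q\|_1$.

## II. Data publishing algorithm

As in [1], a record is $z_i=[X_i;Y_i]$, where $X_i\in[0,1]^{d_X}$, $Y_i\in[0,1]^{d_Y}$ and $\|X_i\|,\|Y_i\|\le1$. Let $d=d_X+d_Y$ and $\Lambda=\mathrm{diag}(\sigma_XI_{d_X},\sigma_YI_{d_Y})$. The release is

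$$z'_t=\frac1\ell\sum_{i\in J_t}z_i+\Lambda Z_t,\qquad t\in[T],\tag{1}$$

where the $J_t$ are independent uniform $\ell$-subsets of $[n]$, and each $Z_t\sim\gamma$. Put

$$p=\frac\ell n,\qquad \Delta^2=\frac2{\sigma_X^2}+\frac2{\sigma_Y^2},\qquad \mu=\frac\Delta\ell .$$

The entries are nonnegative, so $\|\Lambda^{-1}(z-\tilde z)\|\le\Delta$ for any two records.

In DPMix the $Z_t$ are independent. *Coupled DPMix* takes an integer $K\ge2$ and parameters $\rho\in(0,1)$, $s\in(0,1]$. Set

$$r=\sqrt{2(d+K^2)},\qquad a_k=\frac{s}{K(16r)^k},\qquad \tau=\sqrt{(1-\rho)/2}.$$

The algorithm draws a secret once and never publishes it. The secret consists of $G_0\sim\gamma$ and tensors $\Theta_k\in(\mathbb R^d)^{\otimes k}$, $2\le k\le K$, all with independent $N(0,1)$ entries. Define

$$\theta(\xi)=\sum_{k=2}^Ka_k\langle\Theta_k,\xi^{\otimes k}\rangle,\qquad F_\theta=\Pi\exp\Big(\theta(\xi)-\frac12\sum_{k=2}^Ka_k^2(\xi\cdot\xi)^k\Big).$$

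For $\zeta\in\mathbb C^d$, let $c_\theta(\zeta)$ be $\mathrm{Re}\,F_\theta(\zeta)-1$ clipped to $[-\frac14,\frac14]$. For each $t$, the algorithm does the following with fresh randomness.

1. Draw $\zeta,\zeta'\in\mathbb C^d$ whose real and imaginary parts are independent with law $\gamma$. Draw an independent copy $\theta^*$ of $\theta$, and let $g=c_\theta-c_{\theta^*}$.
2. Select $\zeta$ with probability $(1+g(\zeta)-g(\zeta'))/2$, and $\zeta'$ otherwise. Let $U_t$ be the real part of the selected point.
3. Draw $G_t\sim\gamma$ and set $Z_t=\sqrt\rho\,G_0+\tau(G_t+U_t)$.

Let $\bar c=\mathbb E_\theta c_\theta$. Given $\theta$, the selected point has density

$$h_\theta=1+c_\theta-\bar c-\mathbb E_\zeta[c_\theta-\bar c]\in[0,2]\tag{2}$$

with respect to the law of $\zeta$. Since $\mathbb E_\theta h_\theta=1$, both $U_t$ and $Z_t$ have law exactly $\gamma$.

The tensors need not be stored. The values of $\theta_k$ at the $2T$ candidate points are jointly Gaussian, with covariances determined by $a_k^2(\zeta\cdot\zeta')^k$ and $a_k^2(\zeta\cdot\overline{\zeta'})^k$. Sampling them directly takes $O(T^2d+K^2T^3)$ real operations.

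## III. Main Results

We first give the privacy guarantee. We then show that its noise requirement is nearly necessary, and that the release remains useful for learning linear models.

### A. Differential privacy guarantees

Two datasets are adjacent if one arises from the other by replacing a record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in A]\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta$ for all adjacent $D,D'$ and all events $A$.

**Theorem 1 (Privacy guarantee):** Suppose that

$$\beta:=32\mu\sqrt{\frac{d+K^2}{1-\rho}}\le\frac1{4K}.\tag{3}$$

For every $T$ and every $\delta\in(0,1)$, Coupled DPMix is $(\varepsilon,\delta+T8^{-K})$-DP, where

$$\varepsilon=\min_{\alpha>1}\Big[\frac{\alpha\omega^2}2+\frac{\log(1/\delta)}{\alpha-1}\Big],\qquad \omega^2=\frac{\Delta^2}{\rho n^2}+\Big(\frac{10Kp\beta^2}{s}\Big)^2.\tag{4}$$

Moreover, its outputs on adjacent datasets are within total variation distance $\omega/\sqrt{2\pi}+T8^{-K}$.

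Taking $K\ge\log_8(T/\delta)$ gives $(\varepsilon,2\delta)$-DP, so $T$ enters only through its logarithm. In comparison, [1, Theorem 1] is, to leading order, the formula (4) with

$$\omega^2=\frac{4T}{n^2}\Big(\frac{d_X}{\sigma_X^2}+\frac{d_Y}{\sigma_Y^2}\Big),$$

and the later refinements bring this down to $T\Delta^2/n^2$. Theorem 1 has three consequences, all with $s=1$.

- *The factor $T$ is replaced by $O(d+K^2)$.* For $\rho=\frac12$, condition (3) gives $\omega^2=O((d+K^2)\Delta^2/n^2)$.
- *Noise of order $\sqrt d/\ell$ suffices, up to logarithms.* Let $\sigma_X=\sigma_Y=\sigma$. Condition (3) holds for all $\rho\le\frac12$ once
$$\sigma\ge363\,K\sqrt{d+K^2}\,/\,\ell,\tag{5}$$
and $\rho=\frac12$ then gives $\omega\le p/3$.
- *All mixtures can cost as little as one.* If $K(d+K^2)\mu\to0$, take $1-\rho=(K(d+K^2)\mu)^{1/2}$. Then $\omega=(1+o(1))\Delta/n$.

The last constant is optimal when $d_X,d_Y\ge2$. In that case two records can be at distance exactly $\Delta$ after scaling by $\Lambda^{-1}$. Take a constant dataset and replace one record by such a partner. A single mixture already has total variation distance $(1-o(1))\Delta/(n\sqrt{2\pi})$.

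*Proof overview:* The full proof is in Appendix B and has three steps. First, replacing a record acts on a smoothed mixture almost as a translation and a small differential operator of order $K$. Second, the law of $U_t$ given $\theta$ is close to the signed measure with Laplace transform $F_\theta(\xi)e^{\|\xi\|^2/2}$. Third, the operator multiplies this transform by a polynomial, which amounts to adding a fixed polynomial to $\theta$. Thus replacing a record nearly coincides with shifting the Gaussian secret by a vector of length at most $\omega$. ■

When the noise is too small for (3), the shared vector $G_0$ alone can still reduce the growth from $T^{1/2}$ to $T^{1/4}$, in any dimension. Appendix A states this variant.

### B. Necessary noise levels

Let $\sigma_X=\sigma_Y=\sigma$. We call a release *exposed* if its laws on some adjacent datasets have total variation distance at least $0.9$. An exposed release is not $(2,0.1)$-DP.

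With independent noise, (1) is exposed whenever $Tp\ge100$ and $\sigma\le\sqrt T/(12n)$. To see this, start from the zero dataset and set the first coordinate of one record to $1$. The sum of the first coordinates of the outputs changes from $N(0,T\sigma^2)$ to $N(0,T\sigma^2)+\mathrm{Bin}(T,p)/\ell$. By Chebyshev's inequality, the added term is at least $T/(2n)$ with probability at least $0.96$. This is at least six standard deviations.

The next theorem applies to every coupling.

**Theorem 2 (Converse):** For each integer $k\ge2$ there is $c_k>0$ with the following property. Let $d\ge k$, $p\le c_k$ and $T\ge d^{2k}/(c_kp)$. Let $(Z_t)$ have any joint law with marginals $\gamma$, independent of the data and of $(J_t)$. Then (1) is exposed whenever

$$\sigma\le c_k\frac{\sqrt d}{\ell}\Big(\frac p{\sqrt d}\Big)^{1/k}.$$

For example, let $n,d\to\infty$ with $d\le n^{O(1)}$ and $p\le1/\log n$. Let $T$ be superpolynomial in $n$, with $\log T=n^{o(1)}$. By Theorems 1 and 2, the least noise level at which some coupling is $(1,1/n)$-DP equals $n^{\pm o(1)}\sqrt d/\ell$.

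### C. Learning linear models with a private dataset

The least-squares cost of a linear model depends on the data only through the mean $\bar z$ and the sample covariance $\Sigma$ (with divisor $n-1$). Let $\hat z$ and $\hat C$ be the sample mean and sample covariance of the release, and put

$$\hat\Sigma=\frac{\ell}{1-p}\big(\hat C-(1-\rho)\sigma^2I_d\big).$$

**Theorem 3 (Accuracy guarantee):** Assume $\sigma_X=\sigma_Y=\sigma$, condition (5), $p\le\frac12$ and $2\le T\le8^K$. For every $\omega\ge p$, there are $\rho,s$ for which Theorem 1 holds with this $\omega$, and every entry of $\hat z-\bar z$ and $\hat\Sigma-\Sigma$ has root mean square

$$O\Big(\frac1{n\omega}+\frac{1+\ell\sigma^2}{\sqrt T}\Big).$$

Additional mixtures therefore carry additional information. The error falls to order $1/(n\omega)$, which is the error of the Gaussian mechanism applied directly to these statistics [16].

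## IV. Comparison with existing guarantees

Table I lists sufficient noise levels for constant $\varepsilon$, $\delta=1/n$ and $\ell\le n/\log n$. Logarithmic factors are omitted.

**TABLE I:** Sufficient noise level $\sigma$.

| Guarantee | General | $T=n,\ \ell=n^{0.9},\ d=n^{0.1}$ |
|---|---|---|
| Lee et al. [1] | $\sqrt d\,(1/\ell+\sqrt T/n)$ | $n^{-0.45}$ |
| Independent noise, using [4]–[6] | $1/\ell+\sqrt T/n$ | $n^{-0.5}$ |
| Theorem 4 (Appendix A) | $1/\ell+T^{1/4}/\sqrt{n\ell}$ | $n^{-0.7}$ |
| Theorem 1 | $\sqrt d/\ell$ | $n^{-0.85}$ |

The comparison is asymptotic. The constants in Theorem 1 are large, and we claim no gain at the mixture degrees used in the experiments of [1].

## V. Conclusion

The factor $T$ in the privacy guarantee of DPMix comes from the independence of its noise. A data-independent coupling removes it above a noise level of roughly $\sqrt d/\ell$, and leaves the law of every mixture unchanged. For large $T$, no coupling works much below that level. The optimal noise for intermediate $T$, and a sampler with running time linear in $T$ and polynomial in $d$, remain open.

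## Appendix A: A variant for lower noise levels

**Theorem 4 (Privacy guarantee with one shared vector):** In (1), let $Z_t=\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_t$, with $G_0,\dots,G_T\sim\gamma$ independent. Put $b=\mu/\sqrt{1-\rho}$. For every integer $2\le\alpha\le1/(16b^2)$, the Rényi divergence of order $\alpha$ between the releases on adjacent datasets is at most

$$\frac{\alpha\Delta^2}{2\rho n^2}+45\,\alpha Tp^2b^4 .$$

*Proof:* See Appendix B-D. ∎

## Appendix B: Proofs

### A. Proof of Theorem 1

Let $D,D'$ differ in record $n$. Rescale the records to $v_i=\Lambda^{-1}z_i/(\ell\tau)$. Any two of them are within $b=\mu/\tau$, and $\beta=16rb$. An output becomes

$$\sum_{i\in J_t}v_i+\frac{\sqrt\rho}{\tau}G_0+G_t+U_t.$$

Translate all records so that record $n$ is $0$ in $D'$ and $u$ in $D$. All records now have norm at most $b$.

Let $P'$ be the law of $\sum_{i\in J_t}v_i$ under $D'$. Let $P$ be the law of $\sum_{i\in J_t}v_i-pu$ under $D$. Write $M',M$ for their Laplace transforms.

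For a real homogeneous polynomial $f$ of degree $k$, let $|f|$ be the least norm of a tensor $A$ with $f(\xi)=\langle A,\xi^{\otimes k}\rangle$. Then $|fg|\le|f||g|$, and $|f(\zeta)|\le|f|\|\zeta\|^k$ on $\mathbb C^d$.

**(1) The effect of one record.** Call

$$\int\prod_{i=1}^j(u_i\cdot\xi)\,H(\xi)\,d\pi(u_1,\dots,u_j,H)$$

a *$j$-term* if $\pi$ is a finite signed measure and each $H$ is the Laplace transform of a probability measure. Its *weight* is $\int\prod_i\|u_i\|\,d|\pi|$.

**Lemma 1:** Let $m_j=p(j-1)!(2b)^j$. There are homogeneous polynomials $\psi_j$ of degree $j$ with $|\psi_j|\le m_j$, and a $(K+1)$-term $E$ of weight at most $m_{K+1}$, such that

$$M=\Psi M'+E,\qquad \Psi=1+\psi_2+\dots+\psi_K .$$

*Proof:* Let $N_{B,k}$ be the Laplace transform of the sum of a uniform $k$-subset of the records of $D'$ indexed by $B$. Thus $M'=N_{[n],\ell}$. We say that $H=e^{w\cdot\xi}N_{[n]\setminus A,k}$ has *level $j$* if

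$$|A|\le j,\qquad \ell-|A|\le k\le\ell,\qquad \|w\|\le jb .$$

We claim that $H-M'$ is then a $1$-term of weight at most $2jb$, whose transforms have level $j+1$. The basic identity is

$$e^{x\cdot\xi}-e^{y\cdot\xi}=((x-y)\cdot\xi)\int_0^1e^{(y+t(x-y))\cdot\xi}\,dt.\tag{6}$$

By (6), removing the factor $e^{w\cdot\xi}$ contributes weight at most $jb$.

Next, pass from $([n],\ell)$ to $([n]\setminus A,k)$ by deleting the elements of $A$ one at a time. Lower the subset size by one in the first $\ell-k$ steps, and keep it fixed afterwards. Consider a step that deletes $a$ from $B$ when the subset size is $i$.

If the size is lowered, draw a uniform $(i-1)$-subset of $B\setminus\{a\}$. With probability $i/|B|$, add $c=a$. Otherwise add a uniform unused element $c\ne a$. The result is a uniform $i$-subset of $B$. Conditioning on $c$ gives

$$N_{B,i}-N_{B\setminus\{a\},i-1}=\mathbb E_c\big[(e^{v_c\cdot\xi}-1)N_{B\setminus\{a,c\},i-1}\big].$$

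If the size is kept, draw a uniform $i$-subset of $B$. When it contains $a$, replace $a$ by a uniform unused element $c$. This gives

$$N_{B,i}-N_{B\setminus\{a\},i}=\frac i{|B|}\,\mathbb E_c\big[(e^{v_a\cdot\xi}-e^{v_c\cdot\xi})N_{B\setminus\{a,c\},i-1}\big],$$

which is zero if $i=0$. By (6), each step contributes weight at most $b$, at level $j+1$. There are at most $j$ steps, so the claim follows.

The expansion starts from

$$M-M'=p\,(u\cdot\xi)\int_0^1\big(e^{(t-p)u\cdot\xi}N_{[n-1],\ell-1}-e^{-tp\,u\cdot\xi}M'\big)\,dt.$$

This is a $1$-term of level $1$ and weight at most $m_1$. Given a $j$-term of level $j$ and weight at most $m_j$, substitute $H=M'+(H-M')$ in it. We obtain $\psi_jM'$ with $|\psi_j|\le m_j$, plus a $(j+1)$-term of level $j+1$ and weight at most $2jb\,m_j=m_{j+1}$. Repeat this $K$ times. The two parts of the starting term have opposite signs, so $\psi_1=0$. ∎

Since $(j-1)!\le K^{j-2}$ for $2\le j\le K+1$, condition (3) gives

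$$\sum_{j=2}^{K+1}(16r)^jm_j\le4p\beta^2\sum_{j\ge2}(2K\beta)^{j-2}\le8p\beta^2\le\frac18.\tag{7}$$

Let $\lambda=\Pi\log\Psi$. It has only degrees $2,\dots,K$, and it does not depend on the secret. The norm $\sum_k(16r)^k|f_k|$ is submultiplicative, so

$$\sum_k(16r)^k|\lambda_k|\le-\log(1-8p\beta^2)\le10p\beta^2<1.\tag{8}$$

As $e^\lambda$ and $\Psi$ agree up to degree $K$,

$$F_{\theta+\lambda}=\Pi(\Psi F_\theta).\tag{9}$$

**(2) The noise given the secret.** Let $\zeta$ be as in Section II, independent of $\theta$. For a real polynomial $F$, define the signed measure

$$\Gamma_F(A)=\mathbb E_\zeta\big[\mathrm{Re}\,F(\zeta)\,\mathbf 1\{\mathrm{Re}\,\zeta\in A\}\big].$$

The law of $\zeta$ is invariant under multiplication by unit complex numbers, so $\mathbb EF(\xi+\zeta)=F(\xi)$. Tilting by $e^{\xi\cdot\mathrm{Re}\,\zeta}$ shifts $\zeta$ by $\xi$. Hence $\Gamma_F$ has Laplace transform $F(\xi)e^{\|\xi\|^2/2}$. We will use

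$$\|\Gamma_F\|_1\le\mathbb E_\zeta|F(\zeta)|,\qquad \Gamma_F*\Gamma_{\tilde F}=\gamma*\Gamma_{F\tilde F}.\tag{10}$$

Let $\nu_\vartheta$ be the law of $U_t$ when the secret polynomial equals $\vartheta$. For a random homogeneous polynomial $f$ of degree $1\le k\le2K$, set

$$[\![f]\!]=\|f(\zeta)\|_{L^{2K^2/k}},$$

with the norm taken over both $f$ and $\zeta$, and let $[\![1]\!]=1$. Hölder's inequality gives $[\![fg]\!]\le[\![f]\!][\![g]\!]$ when the total degree is at most $2K$.

**Lemma 2:** For both $\vartheta=\theta$ and $\vartheta=\theta+\lambda$,

$$\sum_k8^k[\![(F_\vartheta)_k]\!]\le4.5,\qquad \mathbb E\big|h_\vartheta(\zeta)-\mathrm{Re}\,F_\vartheta(\zeta)\big|^j\le16^{-K}\quad(j=1,2).$$

In particular, $\mathbb E\|\nu_\vartheta-\Gamma_{F_\vartheta}\|_1\le16^{-K}$.

*Proof:* We have $\mathbb E\|\zeta\|^{2K^2}=\prod_{i=0}^{K^2-1}(2d+2i)\le r^{2K^2}$. So $[\![f]\!]\le r^k|f|$ for deterministic $f$ of degree $k$.

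Given $\zeta$, the variable $\theta_k(\zeta)$ is a centered complex Gaussian with second absolute moment $a_k^2\|\zeta\|^{2k}$. For $q\ge2$ its $L^q$ norm is at most $\sqrt q\,a_k\|\zeta\|^k$. Since $k\ge2$, this gives $[\![\theta_k]\!]\le Ka_kr^k\le16^{-k}$.

By (8), also $[\![\lambda_k]\!]\le16^{-k}$. The correction in the exponent of $F_\vartheta$ satisfies the same bound in each degree, because $|\zeta\cdot\zeta|\le\|\zeta\|^2$. Expanding the exponential,

$$\sum_k8^k[\![(F_\vartheta)_k]\!]\le\exp\Big(3\sum_{k\ge2}2^{-k}\Big)<4.5 .$$

The polynomial $F_\vartheta-1$ has only degrees $2,\dots,K$. Therefore $\|F_\vartheta(\zeta)-1\|_{L^{2K}}\le3.5/64<1/16$.

The clipping error $e_\vartheta=c_\vartheta-(\mathrm{Re}\,F_\vartheta-1)$ is at most $|F_\vartheta-1|$ in absolute value. It vanishes unless $|F_\vartheta-1|>\frac14$. Thus

$$\mathbb E|e_\vartheta(\zeta)|^j\le4^{2K-j}16^{-2K}=4^{-j}16^{-K}.$$

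Now $\mathbb E_\zeta F_\vartheta(\zeta)=F_\vartheta(0)=1$. Also $\mathbb E_\theta F_\theta=1$ coefficientwise, since the correction in the exponent is half the variance of $\theta(\xi)$. Substituting in (2),

$$h_\vartheta-\mathrm{Re}\,F_\vartheta=e_\vartheta-\mathbb E_\theta e_\theta-\mathbb E_\zeta e_\vartheta+\mathbb E_{\theta,\zeta}e_\theta .$$

The Minkowski and Jensen inequalities finish the proof. ∎

**(3) Shifting the secret.** Consider the five measures

$$P*\gamma*\nu_\theta,\quad P'*\Gamma_\Psi*\nu_\theta,\quad P'*\gamma*\Gamma_{\Psi F_\theta},\quad P'*\gamma*\Gamma_{F_{\theta+\lambda}},\quad P'*\gamma*\nu_{\theta+\lambda}.$$

We bound the expected $\|\cdot\|_1$ distance between consecutive ones. Convolution with a probability measure does not increase this norm.

- The measure $P*\gamma-P'*\Gamma_\Psi$ has transform $E(\xi)e^{\|\xi\|^2/2}$. It is therefore an integral of probability measures convolved with measures $\Gamma_f$, where $f$ is a product of $K+1$ linear forms. By (10) and (7), the first distance is at most $m_{K+1}r^{K+1}\le16^{-K-1}$.
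- By (7), $\|\Gamma_\Psi\|_1\le\sum_k8^k[\![\Psi_k]\!]\le\frac98$. By (10) and Lemma 2, the second distance is at most $\frac98\,16^{-K}$.
- By (9), the third is at most $\sum_{j+k>K}[\![\Psi_j]\!][\![(F_\theta)_k]\!]\le\frac98\cdot4.5\cdot8^{-K-1}$.
- By Lemma 2, the fourth is at most $16^{-K}$.

Since $K\ge2$, adding these gives

$$\mathbb E\,\tfrac12\big\|P*\gamma*\nu_\theta-P'*\gamma*\nu_{\theta+\lambda}\big\|_1\le8^{-K}.\tag{11}$$

Let $\widetilde{\mathcal M}$ be the release on $D'$ with the secret $(G_0+\tau pu/\sqrt\rho,\ \theta+\lambda)$. Given $(G_0,\theta)$, both $\mathcal M(D)$ and $\widetilde{\mathcal M}$ consist of $T$ i.i.d. points. Their laws are the two measures in (11), translated by the same vector $\sqrt\rho\,G_0/\tau+pu$. Hence $\mathcal M(D)$ and $\widetilde{\mathcal M}$ are within total variation distance $T8^{-K}$.

The releases $\mathcal M(D')$ and $\widetilde{\mathcal M}$ apply the same randomized map to the standard Gaussian vector $(G_0,\Theta_2,\dots,\Theta_K)$ and to a fixed shift of it. By (8), the squared length of the shift is

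$$\frac{\tau^2p^2\|u\|^2}{\rho}+\sum_k\frac{|\lambda_k|^2}{a_k^2}\le\frac{\Delta^2}{\rho n^2}+\Big(\frac{10Kp\beta^2}s\Big)^2=\omega^2 .$$

By data processing, their total variation distance is at most $\omega/\sqrt{2\pi}$, and their Rényi divergence of order $\alpha$ is at most $\alpha\omega^2/2$. A Rényi bound $\epsilon$ of order $\alpha$ implies the DP inequality with parameters $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$ [2, Proposition 3]. For every event $A$ we conclude that

$$\Pr[\mathcal M(D)\in A]\le\Pr[\widetilde{\mathcal M}\in A]+T8^{-K}\le e^\varepsilon\Pr[\mathcal M(D')\in A]+\delta+T8^{-K}.\qquad∎$$

### B. Proof of Theorem 2

Constants $C$ depend only on $k$. We choose a large $L=L(k)\ge1$ first and $c_k$ last. Constants $C'$ may depend on $k$ and $L$.

**(1) The datasets.** Let every coordinate of every record of $D$ equal $1/(2\sqrt d)$. Define $h>0$ by $ph^k=Ld^{1/2-k}$. For $x\in\{\pm1\}^d$, let $D_x$ add $\ell\sigma hx$ to one record. For small $c_k$, the assumption on $\sigma$ gives $\ell\sigma h\le1/(2\sqrt d)$, so $D_x$ is a valid dataset.

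After centering and scaling, the outputs are $Z_t$ under $D$ and $Z_t+B_thx$ under $D_x$. Here the $B_t\sim\mathrm{Bern}(p)$ are independent of each other and of the noise.

For a measure on $\mathbb R^d$, let $\kappa\in\mathbb R^N$, $N=\binom dk$, list the joint cumulants of all sets $A$ of $k$ distinct coordinates. Let $\kappa^0$ be this vector for the empirical measure of $(Z_t)$, and $\kappa^x$ for that of $(Z_t+B_thx)$.

Cumulants add under convolution. So convolving the empirical noise measure with the law of $B_1hx$ gives the cumulant vector $\kappa^0+10\eta e_x$, where

$$e_x=N^{-1/2}\Big(\prod_{i\in A}x_i\Big)_A,\qquad 10\eta=\chi_k(p)\,h^k\sqrt N .$$

Here $\chi_k(p)=p+O_k(p^2)$ is the $k$-th Bernoulli cumulant. For small $c_k$,

$$\eta\ge Ld^{1/2-k}\sqrt N/20.\tag{12}$$

**(2) Sampling error.** Condition on the noise, and consider the empirical mean of a product of at most $k$ distinct output coordinates under $D_x$. Its conditional expectation is the corresponding moment of the convolution above.

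We have $p(1+h)^k\le C'$, and the $Z_t$ have Gaussian marginals. By Minkowski's inequality, for every fixed $q$, the conditional expectation has $L^q$ norm at most $C'$. Likewise, the conditional variance has $L^q$ norm at most $Cp(1+h)^{2k}/T\le C'/(pT)$.

There are at most $Cd^k$ such moments. Outside an event of probability $C'd^k/(pT)$, each is within $1$ of its conditional expectation. Each cumulant is a fixed polynomial in boundedly many of them. The mean value theorem and Hölder's inequality therefore bound the expectation of $\|\kappa^x-\kappa^0-10\eta e_x\|^2$, restricted to the good event, by

$$C'N/(pT)\le C'c_kNd^{-2k}.$$

By (12), for small $c_k$ and every $x$,

$$\Pr\big[\|\kappa^x-\kappa^0-10\eta e_x\|>\eta\big]\le0.01.\tag{13}$$

**(3) The noise cumulants lie in a small set.** Let $\mathcal C$ be the convex hull of the vectors $(\prod_ju_{j,i_j})_{i_1<\dots<i_k}$, where $u_1,\dots,u_k$ are unit vectors in $\mathbb R^d$. This set is symmetric, and its elements have norm at most $1$.

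Let $G\sim N(0,I_N)$. Restricting each $u_j$ to a $1/(2k)$-net loses at most a factor $2$ in $\sup_{y\in\mathcal C}G\cdot y$. It leaves at most $(1+4k)^{dk}$ points. Hence $\mathbb E\sup_{y\in\mathcal C}G\cdot y\le C\sqrt d$.

The moment–cumulant formula writes $\kappa^0$ as a fixed linear combination of averages of vectors $(\prod_jZ_{t_j,i_j})_{i_1<\dots<i_k}$. By Hölder's inequality,

$$\kappa^0\in C\Big(\frac1T\sum_t\|Z_t\|^k\Big)\mathcal C.$$

By Markov's inequality, $\kappa^0\in\mathcal K:=Cd^{k/2}\mathcal C$ with probability at least $0.99$, for a suitable $C$.

**(4) The test.** Let $\mathcal P$ be the Euclidean projection onto $\mathcal K$. With $G$ independent of everything else, put $W_0=\kappa^0+\eta G$. If $\kappa^0\in\mathcal K$, the projection inequality gives $\|\mathcal PW_0-\kappa^0\|^2\le\eta\,G\cdot(\mathcal PW_0-\kappa^0)$. The expectation of the right side over $G$ is at most $C\eta d^{(k+1)/2}$.

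For uniform $x$ we have $\mathbb E\,e_xe_x^\top=I_N/N$. Using (12) and $N\ge(d/k)^k$, some $x$ therefore satisfies

$$\Pr\big[\kappa^0\in\mathcal K,\ |e_x\cdot(\mathcal PW_0-\kappa^0)|>\eta\big]\le\frac{Cd^{(k+1)/2}}{\eta N}\le\frac CL .$$

Replacing $W_0$ by $W_1=W_0+10\eta e_x$ shifts $G$ by a vector of length $10$. By Cauchy–Schwarz, the same event with $W_1$ has probability at most $e^{50}\sqrt{C/L}$. Choose $L$ so that both probabilities are at most $0.01$.

Given a release, compute its cumulant vector, add $\eta G$ to obtain $W$, and evaluate $e_x\cdot(W-\mathcal PW)$. Note that $|e_x\cdot G|\le3$ with probability above $0.99$.

Under $D$, the statistic is at most $4\eta$ with probability at least $0.97$. Under $D_x$, use (13) and the fact that $W\mapsto W-\mathcal PW$ is $1$-Lipschitz. The statistic is then at least $(10-3-1-1)\eta=5\eta$ with probability at least $0.96$. The total variation distance is at least $0.93$. ∎

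### C. Proof of Theorem 3

Take $\rho=2\Delta^2/(n\omega)^2$ and $s=10\sqrt2\,Kp\beta^2/\omega$. Since $\omega\ge p$, condition (5) gives $\rho\le2\mu^2\le\frac12$. So (3) holds, and it implies $s\le1$. Each of the two terms of $\omega^2$ in (4) equals $\omega^2/2$. With $\Delta=2/\sigma$, these choices give

$$\sigma\sqrt\rho=\frac{2\sqrt2}{n\omega},\qquad \ell\sigma^2\tau^2a_2=\frac{40\sqrt2}{n\omega}.\tag{14}$$

By its Laplace transform, $\Gamma_{F_\theta}$ has first moments $0$ and second moment matrix $I_d+a_2(\Theta_2+\Theta_2^\top)$. By Lemma 2 with $j=2$ and Cauchy–Schwarz, each corresponding moment of $\nu_\theta$ differs from these by $O(4^{-K})=O(T^{-1/2})$ in root mean square. The coordinate means of $\nu_\theta$ are bounded, since $h_\theta\le2$. Hence each entry of $\mathrm{Cov}(\nu_\theta)-I_d$ has root mean square $O(a_2+T^{-1/2})$.

Given the secret, the outputs are i.i.d. Their mean is $\bar z+\sigma\sqrt\rho\,G_0+\sigma\tau\,\mathbb E[U_t\mid\theta]$, and their covariance is

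$$\frac{1-p}\ell\,\Sigma+(1-\rho)\sigma^2I_d+\sigma^2\tau^2\big(\mathrm{Cov}(\nu_\theta)-I_d\big).$$

By (14), the conditional biases of $\hat z$ and $\hat\Sigma$ satisfy the claimed bound.

It remains to bound the sampling error. An average of $\ell$ values in $[0,1]$, drawn without replacement, deviates from its mean by more than $y$ with probability at most $2e^{-2\ell y^2}$ [17]. Together with $h_\theta\le2$, this bounds the conditional fourth central moment of each output coordinate by $O((1/\ell+\sigma^2)^2)$. Every entry of $\hat z$ and $\hat\Sigma$ thus has conditional standard deviation $O((1+\ell\sigma^2)/\sqrt T)$. ∎

### D. Proof of Theorem 4

Rescale the records to $v_i=\Lambda^{-1}z_i/(\ell\sqrt{1-\rho})$, so that any two are within $b$. Let the differing records be $x$ in $D$ and $x'$ in $D'$, and put $u=x-x'$.

Reveal the rescaled shared noise under $D'$, and the same vector plus $pu$ under $D$. This can only increase the divergence. After subtracting the revealed vector, the outputs are i.i.d. and independent of it. Call their densities $P$ under $D$ and $Q$ under $D'$. The total divergence is at most $\alpha\Delta^2/(2\rho n^2)+TD_\alpha(P\|Q)$. If $\ell=n$ then $P=Q$, so assume $\ell<n$.

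We bound $\int|P-Q|^jQ^{1-j}$ for $2\le j\le\alpha$. This functional is jointly convex in $(P-Q,Q)$.

Draw a uniform common index $c$ and a uniform $(\ell-1)$-subset of the other common indices. Add the differing index with probability $p$, and add $c$ otherwise. This yields a uniform $\ell$-subset. By convexity, we may condition on the first two draws and subtract the sum over the $(\ell-1)$-subset.

Let $\varphi_w$ be the density of $N(w,I_d)$. The conditional densities $Q$ and $P$ are the values at $t=0$ and $t=1$ of

$$(1-p)\,\varphi_{v_c-tpu}+p\,\varphi_{x'+t(1-p)u}.$$

The two centers differ by $y=x'+tu-v_c$, and $\|y\|\le b$. Differentiating in $t$ shows that $P-Q$ is $p(1-p)$ times an average of derivatives $\partial_u\partial_y\varphi_w$. Here $w$ lies between the centers, so it is within $2b$ of both $v_c$ and $x'$.

By convexity again, we may replace $Q$ by one of its two Gaussian components, which we center at $0$. For $G\sim\gamma$,

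$$\frac{\partial_u\partial_y\varphi_w}{\varphi_0}(G)=\big[(u\cdot(G-w))(y\cdot(G-w))-u\cdot y\big]\,e^{w\cdot G-\|w\|^2/2}.$$

A standard normal variable has $L^{2j}$ norm at most $\sqrt j$. Tilting by $e^{jw\cdot G}$ and using $jb^2\le1/16$, the $L^j$ norm of this ratio is at most

$$b^2\big(1+(\sqrt j+2jb)^2\big)e^{2jb^2}\le3.2\,jb^2 .$$

Hence the unconditional densities satisfy $\int|P-Q|^jQ^{1-j}\le(3.2jpb^2)^j$. Since $j^j/j!\le2e^{j-2}$,

$$\int P^\alpha Q^{1-\alpha}\le1+\sum_{j=2}^\alpha\binom\alpha j(3.2jpb^2)^j\le1+\frac{2\alpha(\alpha-1)(3.2pb^2)^2}{1-3.2e/16}\le1+45\alpha(\alpha-1)p^2b^4 .$$

Taking logarithms and dividing by $\alpha-1$ gives $D_\alpha(P\|Q)\le45\alpha p^2b^4$. ∎
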